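# A short proof of the error bound for ℓ₁ minimisation with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wojtaszczyk bounded the error of ℓ₁ minimisation for a restricted isometry matrix and measurement noise of unknown size. We give a short, self-contained proof of his theorem, with an explicit constant, on the whole stated range $\delta<\sqrt2-1$. In the usual squared normalisation this is the sharp range $\delta_{2k}<1/\sqrt2$. The restricted isometry property is applied on a single set of at most $2k$ coordinates. No decomposition into successive blocks or into a convex combination of sparse vectors is needed.

## 1 Introduction

In compressed sensing one tries to reconstruct $x\in\mathbb R^N$ from data $y=\Phi x+e$, where $\Phi:\mathbb R^N\to\mathbb R^d$ is a known matrix and $e$ is noise. Fix an integer $1\le k\le N$. Write $\Sigma_k$ for the vectors with at most $k$ non-zero coordinates, and put $\sigma_k^1(x)=\min_{c\in\Sigma_k}\|x-c\|_1$. Following [10], the restricted isometry property RIP$(2k,\delta)$, with $0<\delta<1$, means that

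$$(1-\delta)\|c\|_2\le\|\Phi c\|_2\le(1+\delta)\|c\|_2\qquad(c\in\Sigma_{2k}).\tag{1}$$

The decoders in question are

$$\Delta^\epsilon(y)=\operatorname{Argmin}\{\|z\|_1:\|\Phi z-y\|_2\le\epsilon\}\quad(\epsilon\ge0),\qquad \Delta_1=\Delta^0.\tag{2}$$

Estimates for them are understood to hold for every minimiser. For surjective $\Phi$, the noise is measured in the norm

$$\|e\|_\Phi=\max\Big(\|e\|_2,\ k^{-1/2}\min\{\|w\|_1:\Phi w=e\}\Big).\tag{3}$$

The case $\|e\|_2\le\epsilon$ goes back to Candès, Romberg and Tao [5]. The range of $\delta$ below is due to Cai and Zhang [3, Theorem 2.1].

**Theorem 1.1.** *Let $\Phi$ have RIP$(2k,\delta)$ with $\delta<\sqrt2-1$. There is $C=C(\delta)$ such that, for all $x$ and all $e$ with $\|e\|_2\le\epsilon$,*

$$\|\Delta^\epsilon(\Phi x+e)-x\|_2\le C\big(\epsilon+k^{-1/2}\sigma_k^1(x)\big).$$

Our subject is the main theorem of Wojtaszczyk [10, Theorem 2.3], which allows noise of any size.

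**Theorem 1.2.** *Let $\Phi$ be surjective and have RIP$(2k,\delta)$ with $\delta<\sqrt2-1$. There is $C=C(\delta)$ such that, for all $x\in\mathbb R^N$ and $e\in\mathbb R^d$,*

$$\|\Delta_1(\Phi x+e)-x\|_2\le C\big(\|e\|_\Phi+k^{-1/2}\sigma_k^1(x)\big),\tag{4}$$

*and, when $e\ne0$ and $\|e\|_2\ge\epsilon$,*

$$\|\Delta^\epsilon(\Phi x+e)-x\|_2\le C\big(\epsilon+(1-\epsilon\|e\|_2^{-1})\|e\|_\Phi+k^{-1/2}\sigma_k^1(x)\big).\tag{5}$$

To compare proofs one must note that (1) has no squares. Most authors use the least constant $\delta_{2k}$ for which $\big|\|\Psi c\|_2^2-\|c\|_2^2\big|\le\delta_{2k}\|c\|_2^2$ on $\Sigma_{2k}$. Condition (1) says exactly that $\Psi=\Phi/\sqrt{1+\delta^2}$ has $\delta_{2k}\le2\delta/(1+\delta^2)$. Thus $\delta<\sqrt2-1$ corresponds to $\delta_{2k}<1/\sqrt2$, a threshold which cannot be raised [6]. The earlier routes to Theorem 1.2 are these.

- The proof in [10] constructs a preimage of $e$ that is controlled in both ℓ₁ and ℓ₂, using a decomposition into blocks. It then applies Theorem 1.1 to a shifted signal. The version of that theorem cited there, from Candès [4], assumes $\delta_{2k}<\sqrt2-1$ and so covers $\delta<0.2168\ldots$ in (1).
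- The rest of the range follows by using [3] in place of [4]. That proof shows by induction that the tail of the error is a convex combination of sparse vectors. It then applies the RIP within a weighted quadratic identity with tuned parameters, and solves a quadratic inequality.
- One can also combine the robust null space property with the quotient property, as in Foucart and Rauhut [7, Chapters 4, 6, 11] and Brugiapaglia and Adcock [2]. These works assume $\delta_{2k}<4/\sqrt{41}$, that is, $\delta<0.3507\ldots$. Ranjan and Vidyasagar [9] establish the required null space property on the sharp range.

We prove Theorems 1.1 and 1.2 together, without quoting any recovery result. The argument has two steps.

1. We pair the error $h$ with $f=((1+\delta^2)I-\Phi^T\Phi)u$, where $u$ consists of the $k$ largest coordinates of $h$. A scalar inequality bounds this pairing using only $2k$ coordinates of $f$, and the RIP controls those coordinates directly.
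2. We compare the minimiser with one feasible point. The preimage of the noise enters only through its ℓ₁ norm, so the ℓ₂ estimate of [10, Proposition 2.2] is not needed.

Section 2 contains the complete proof. Section 3 recalls why the range is sharp and gives the sources of the ingredients.

## 2 General estimates

Throughout this section $\Phi$ has RIP$(2k,\delta)$ with $\delta<\sqrt2-1$. The vector $x|A$ agrees with $x$ on $A$ and vanishes elsewhere. "Largest coordinates" refers to absolute values, with ties broken arbitrarily. Put

$$B=(1+\delta^2)I-\Phi^T\Phi,\qquad \kappa=1+\delta^2-2\sqrt2\,\delta=(\sqrt2-\delta)^2-1>0.$$

Squaring (1) gives $|\langle Bc,c\rangle|\le2\delta\|c\|_2^2$ on $\Sigma_{2k}$. Since $B$ is symmetric, its principal submatrices of order at most $2k$ have operator norm at most $2\delta$. In other words,

$$\|(Bc)|A\|_2\le2\delta\|c\|_2\qquad\text{if }\operatorname{supp}c\subset A\text{ and }\#A\le2k.\tag{6}$$

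**Proposition 2.1.** *If $x,z\in\mathbb R^N$ and $\tau\ge0$ satisfy $\|z\|_1\le\|x\|_1+\tau$, then*

$$\|z-x\|_2\le\frac2\kappa\Big(\|\Phi(z-x)\|_2+\frac{\tau+2\sigma_k^1(x)}{\sqrt k}\Big).$$

*Proof.* Let $h=z-x$, let $S$ index its $k$ largest coordinates, and set

$$u=h|S,\qquad v=h|S^c,\qquad r=\frac{\tau+2\sigma_k^1(x)}{\sqrt k},\qquad M=\|u\|_2+r.$$

If $A$ indexes the $k$ largest coordinates of $x$, the triangle inequality gives

$$\tau\ge\|x+h\|_1-\|x\|_1\ge\|h|A^c\|_1-\|h|A\|_1-2\sigma_k^1(x)\ge\|v\|_1-\|u\|_1-2\sigma_k^1(x).$$

Also $\|u\|_1\le\sqrt k\|u\|_2$, and the choice of $S$ gives $\|v\|_\infty\le\|u\|_2/\sqrt k$. Hence

$$\|v\|_1\le\sqrt k\,M,\qquad\|v\|_\infty\le M/\sqrt k.\tag{7}$$

In particular $\|h\|_2^2\le\|u\|_2^2+\|v\|_1\|v\|_\infty\le2M^2$, so it suffices to bound $M$.

Put $f=Bu$ and $g=f|S^c$. Let $T$ index the $k$ largest coordinates of $g$, and let $t=\min_{j\in T}|g_j|$. Since $|g_j|\ge t$ on $T$ and $|g_j|\le t$ off $T$, (7) yields

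$$\begin{aligned}
\langle g,v\rangle&\le t\|v\|_1+\sum_{j\in T}(|g_j|-t)|v_j|\\
&\le\frac M{\sqrt k}\Big(kt+\sum_{j\in T}(|g_j|-t)\Big)=\frac M{\sqrt k}\|g|T\|_1\le M\|g|T\|_2.
\end{aligned}\tag{8}$$

The vectors $f|S$ and $g|T$ have disjoint supports and add up to $f|(S\cup T)$. Using $\|u\|_2\le M$, then Cauchy–Schwarz, then (6), we obtain

$$\langle f,h\rangle\le M\big(\|f|S\|_2+\|g|T\|_2\big)\le\sqrt2\,M\|f|(S\cup T)\|_2\le2\sqrt2\,\delta M\|u\|_2.\tag{9}$$

As $\langle u,h\rangle=\|u\|_2^2$, the definition of $B$ together with (9) and (1) gives

$$(1+\delta^2)\|u\|_2^2=\langle f,h\rangle+\langle\Phi u,\Phi h\rangle\le\big(2\sqrt2\,\delta M+(1+\delta)\|\Phi h\|_2\big)\|u\|_2.$$

Therefore $(1+\delta^2)\|u\|_2\le2\sqrt2\,\delta M+(1+\delta)\|\Phi h\|_2$, which also holds if $u=0$. Substituting $\|u\|_2=M-r$, we get

$$\kappa M\le(1+\delta)\|\Phi h\|_2+(1+\delta^2)r\le\sqrt2\,\big(\|\Phi h\|_2+r\big).$$

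Since $\|h\|_2\le\sqrt2M$, the proposition follows. □

**Theorem 2.2.** *Let $x\in\mathbb R^N$, $e\in\mathbb R^d$ and $\epsilon\ge0$, and let $\Phi$ be surjective. Put $\beta=1-\epsilon/\|e\|_2$ if $\|e\|_2>\epsilon$, and $\beta=0$ otherwise. Then*

$$\|\Delta^\epsilon(\Phi x+e)-x\|_2\le\frac4\kappa\Big(\epsilon+\beta\|e\|_\Phi+\frac{\sigma_k^1(x)}{\sqrt k}\Big).\tag{10}$$

*Proof.* Let $z$ be a minimiser in (2) for $y=\Phi x+e$. By (3) there is $w$ with $\Phi w=e$ and $\|w\|_1\le\sqrt k\|e\|_\Phi$. Since $(1-\beta)\|e\|_2\le\epsilon$, the point $x+\beta w$ is feasible in (2). Consequently

$$\|z\|_1\le\|x\|_1+\beta\sqrt k\,\|e\|_\Phi.$$

Feasibility of $z$ gives

$$\|\Phi(z-x)\|_2\le\epsilon+\|e\|_2\le2\epsilon+\beta\|e\|_2\le2\epsilon+\beta\|e\|_\Phi.$$

Proposition 2.1 with $\tau=\beta\sqrt k\|e\|_\Phi$ now gives (10). □

The case $\epsilon=0$ of (10) is (4), and the case $\|e\|_2\ge\epsilon$ is (5). This proves Theorem 1.2 with

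$$C=\frac{4}{(\sqrt2-\delta)^2-1}.$$

When $\|e\|_2\le\epsilon$ we have $\beta=0$, so neither $w$ nor surjectivity is needed, and we obtain Theorem 1.1 as well.

## 3 Examples and comments

**Example.** The number $\sqrt2-1$ cannot be increased. This is due to Davies and Gribonval [6], and we recall a construction of their type in the normalisation (1).

Take $m>k$, $N=k+m$ and $a=k/m$. Let $h$ have its first $k$ coordinates equal to $1$ and the others equal to $a$. Let $P$ be the orthogonal projection onto $h^\perp$, which we identify with $\mathbb R^{N-1}$. We have $\|h\|_2^2=k(1+a)$, and $\langle c,h\rangle^2\le k(1+a^2)\|c\|_2^2$ for $c\in\Sigma_{2k}$. For such $c$ it follows that

$$q\|c\|_2\le\|Pc\|_2\le\|c\|_2,\qquad q=\sqrt{\frac{a(1-a)}{1+a}}.$$

Thus $\Phi=2P/(1+q)$ is surjective and has RIP$(2k,\delta)$ with $\delta=(1-q)/(1+q)$. As $k/m\to\sqrt2-1$, both $q$ and $\delta$ tend to $\sqrt2-1$.

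Now let $x=h|\{1,\dots,k\}$. The solutions of $\Phi z=\Phi x$ are the vectors $x-sh$ with $s\in\mathbb R$, and $\|x-sh\|_1=k(|1-s|+|s|)$. So $x-h$ is a minimiser different from $x$, although the right-hand side of (4) vanishes for $e=0$.

**Sources of the ingredients.** Lifting the noise to $\mathbb R^N$, and the point $x+\beta w$, come from [10] and its predecessor [11]. The derivation of (7) is the standard cone argument, used in this form in [3]. An inequality of the shape of Proposition 2.1 is deduced from the robust null space property in [7, Theorem 4.25]. The threshold argument in (8) is the discrete form of the classical bathtub principle [8, Theorem 1.14].

Pairing $\Phi h$ with $\Phi u$ is also standard. The closest argument we know is that of Xu and Xu [12, Theorem 3.1]. They combine this pairing with a convex sparse decomposition of $v$, and estimate the contributions of $S$ and $S^c$ separately. Separate estimates in (9) would replace $\sqrt2$ by $2$ and reach only $\delta_{2k}<1/2$. The fact that the two contributions cannot both be extremal was exploited by Andersson and Strömberg [1], through an auxiliary parameter within a block decomposition; see also [7, Theorem 6.13].

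What this note adds is the combination (8)–(9): the second set of coordinates is chosen from $Bu$ rather than from $h$, and (6) is applied to the union.

**Geometric remarks.** Condition (7) places $v$ in a polytope. The decomposition lemmas of [3] and [12] show that this polytope is the convex hull of its $k$-sparse points. Inequality (8) is the dual statement, a bound on its support function. We need to estimate only one linear functional of $v$, so this bound suffices and no representation of $v$ has to be constructed. The sharp threshold is then visible in (9): its factor $\sqrt2$ is the Cauchy–Schwarz constant for the two terms $\|f|S\|_2$ and $\|g|T\|_2$.
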